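# APPROXIMATING THE LEAST SOLUTION OF A Z-FUNCTION COMPLEMENTARITY PROBLEM WITH A NEARLY OPTIMAL NUMBER OF EVALUATIONS

Claude

*Autonomous unpublished manuscript*

Tamir's algorithm obtains the least solution of a complementarity problem with a continuous Z-function through at most $n$ infinite Jacobi processes. A finite randomized algorithm is given for the same class of functions. It uses only function values and a radius $r$ on which the function is affine up to an error $\varepsilon/7$. With high probability, it either finds a point below every feasible solution that is feasible and complementary up to a residual $\varepsilon$, or shows that $[0,R]^n$ contains no feasible solution. It takes $n+nR/r$ evaluations up to logarithmic factors, and $\Omega(nR/r)$ are necessary once $R/r$ exceeds a constant. For functions with a Lipschitz Jacobian, the order $n/\varepsilon$ of monotone iteration is reduced to $n/\sqrt{\varepsilon}$, again up to logarithmic factors.

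## 1. Introduction

Let $f:\mathbf R^n_+\to\mathbf R^n$ and $q\in\mathbf R^n$, and write $F=f+q$. The complementarity problem asks for a vector $x$ with

$$x\ge 0,\qquad F(x)\ge 0, \tag{1}$$

$$x^TF(x)=0. \tag{2}$$

Solutions of (1) are called *feasible*, and solutions of (1)–(2) *complementary*. We study the case of a Z-function, in which each $f_i$ is nonincreasing in every variable $x_j$ with $j\ne i$.

Tamir [17, Theorem 3.2 and Corollary 3.3] proved that for a continuous Z-function, feasibility implies the existence of a least feasible solution, and that this solution is complementary. His algorithm produces it, or indicates infeasibility, in at most $n$ cycles. Each cycle, however, takes the limit of an infinite Jacobi process, and infeasibility may appear only as the divergence of that process. The theorem therefore gives no bound on the total work.

In this paper we replace these cycles by a finite procedure and bound the total number of evaluations of $f$. The procedure allows a residual $\varepsilon$ in feasibility and complementarity, but keeps minimality exact: its output lies below every feasible solution. It must be given a radius $r$ on which $f$ is affine up to an error $\varepsilon/7$. Every continuous function has such a radius on a bounded set. When the search is confined to $[0,R]^n$, the results are as follows, with $\tilde O$ hiding logarithmic factors.

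- For every continuous Z-function, $\tilde O(n+nR/r)$ evaluations suffice with high probability (Theorem 3.2). The exact least solution is recovered as a single limit of finite runs (Corollary 3.4).
- If the Jacobian is $M$-Lipschitz in the maximum norm, the bound is $\tilde O(n+nR\sqrt{M/\varepsilon})$ (Corollary 3.3). No derivative is evaluated. The Jacobian may be dense, singular or arbitrarily large, and no convexity is assumed.
- For smoothness of any order $p>1$ and fixed $n$, $O(\varepsilon^{-1/p})$ evaluations suffice (Theorem 3.5).
- For small $r$ and $\varepsilon$, the first two bounds are optimal up to logarithmic factors, and the exponent in the third is optimal. This holds even against randomized methods that receive all derivatives (Theorem 3.6).

Some of Tamir's results were found independently by Moré [14], and least-element theorems were later obtained in Banach lattices (see Riddell [16]). The best general bound on the work known to us comes from monotone iteration. If $f$ is $L$-Lipschitz and $[0,R]^n$ contains a feasible solution, iterating $x\mapsto\max(0,x-F(x)/L)$ from $0$ reaches residual $\varepsilon$ in $O(1+nRL/\varepsilon)$ steps. Etessami, Papadimitriou, Rubinstein and Yannakakis [11] observe that the analogous bound for least fixed points on a grid cannot be improved. Accordingly, we gain nothing for functions that are only Lipschitz. But smoothness does not rescue the Jacobi process, which needs $\Omega(1/\varepsilon)$ sweeps even on a linear problem (Example 3.7).

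Faster methods are known for related problems. Newton's method computes least fixed points of polynomial systems with nonnegative coefficients [10, 12]. Algorithms for Tarski fixed points, such as [5], are polylogarithmic in the grid size for fixed $n$. They require a box that is mapped into itself, and the fixed point they return need not be the least one.

Our algorithm uses several known devices. Its inner step is a truncated form of Chandrasekaran's pivoting method [4]. Estimating Jacobians from groups of columns goes back to Curtis, Powell and Reid [7], and random grouping with medians is the sketch of Cormode and Muthukrishnan [6]. For sparse recovery of gradients see [3]. Estimating increments over dyadic intervals is familiar from [9] and has been applied to slowly varying matrices [18]; see also [13]. What we add is their combination with the order structure. The iterates only increase, so their total movement is bounded in the sum norm. For steps measured in that norm an entrywise estimate of the Jacobian is enough, and such an estimate can be maintained at polylogarithmic average cost.

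We begin with the definitions and four lemmas.

## 2. Definitions and auxiliary results

We write $\|x\|$ for the maximum norm, $|x|_1$ for the sum norm, $e^j$ for the $j$th unit vector and $e$ for the vector of ones. An *evaluation* returns the vector $f(x)$ at a chosen point $x\geq 0$. Arithmetic is exact. The Z-property is used in the form

$$x\le y,\quad x_i=y_i\quad\Longrightarrow\quad F_i(x)\ge F_i(y). \tag{3}$$

**Definition 2.1.** Let $x\ge0$ and $\varepsilon\ge 0$.

(a) $x$ is a *minorant* if $x\le y$ for every feasible $y$, and $F_i(x)\le0$ whenever $x_i>0$.

(b) $x$ is an *$\varepsilon$-least solution* if it is a minorant and $F(x)\ge-\varepsilon e$.

The origin is a minorant. A $0$-least solution is a least feasible solution that is also complementary. An $\varepsilon$-least solution $x$ solves (1)–(2) exactly for the vector $q'=q+\max(0,-F(x))$, which lies between $q$ and $q+\varepsilon e$. Such a point can therefore exist for a problem that is infeasible but within $\varepsilon$ of a feasible one. If $f$ is a continuous Z-function, (1) is feasible, and $x(q)$ denotes the least solution, then

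$$x(q+\varepsilon e)\le x\le x(q).$$

Note that $\varepsilon$ bounds the residual, not the distance to $x(q)$.

**Definition 2.2.** Let $\eta,D>0$. A number $r>0$ is an *affine radius of $f$ for $(\eta,D)$* if for every $z\ge0$ with $|z|_1\le D$ there is a matrix $A(z)$ such that

$$\|F(z+d)-F(z)-A(z)d\|\le\eta\qquad\text{for }0\le d\le 2re. \tag{4}$$

We fix one such matrix for each $z$. These matrices occur only in the analysis. By uniform continuity on compact sets, every continuous $f$ has an affine radius for every $(\eta,D)$, even with $A(z)=0$. By a theorem of Brudnyi and Kalton [2], which we shall not need, the smallest $\eta$ possible in (4) is within an absolute factor of the largest second difference of $f$ on the cube concerned.

For $p,M>0$, put $\kappa=\lceil p\rceil-1$. Let $\mathcal C(p,M)$ be the class of $\kappa$ times continuously differentiable mappings such that

$$\|f(x+d)-P_x(d)\|\le M\|d\|^p\qquad\text{for all }x,d\ge0,$$

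where $P_x$ is the Taylor polynomial of degree $\kappa$ at $x$. For instance, $f\in\mathcal C(2,M)$ if its Jacobian is $2M$-Lipschitz for the maximum norm and the induced matrix norm. When $p\le2$, the number

$$r=\tfrac12(\eta/M)^{1/p} \tag{5}$$

is an affine radius of each $f\in\mathcal C(p,M)$, for every $D$.

A segment from $x$ to $x'\ge x$ is called *safe* if, for every $i$ with $x_i'>x_i$, we have $F_i<0$ on the whole segment. The first lemma is a version of the comparison argument behind [17, Lemma 3.1].

**Lemma 2.3.** *Let $f$ be a Z-function. If $x$ is a minorant and the segment from $x$ to $x'$ is safe, then $x'$ is a minorant.*

**Proof.** Let $y$ be feasible, and let $w$ be the last point of the segment with $w\le y$. If $w\ne x'$, there is an $i$ with $x_i'>x_i$ and $w_i=y_i$. Then (3) gives $F_i(w)\ge F_i(y)\ge0$, contrary to safety. Hence $x'\le y$.

Now let $x_i'>0$. If $x_i'>x_i$, then $F_i(x')<0$ by safety. If $x_i'=x_i$, then $F_i(x')\le F_i(x)\le0$ by (3). ∎

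The next lemma is Chandrasekaran's method, stopped after a prescribed distance.

**Lemma 2.4.** *Let $B$ be a matrix with nonpositive off-diagonal entries, let $c\in\mathbf R^n$ and let $\rho>0$. In $O(n^3)$ operations one can construct a nondecreasing polygonal path from $0$ to a point $d$ such that*

(a) *on each segment, $(c+Bw)_i\le0$ for all points $w$ of the segment and all coordinates $i$ that increase along it;*

(b) *either $|d|_1=\rho$, or else $|d|_1<\rho$ and $c+Bd\ge0$.*

**Proof.** We maintain a point $d$ with $|d|_1<\rho$ and an index set $S$ such that $(c+Bd)_S=0$ and $B_{SS}$ has a nonnegative inverse. Initially $d=0$ and $S=\emptyset$.

If $c+Bd\ge0$, stop. Otherwise choose $j$ with $(c+Bd)_j<0$, so that $j\notin S$. Define $u\ge0$ by $u_j=1$, $u_S=-B_{SS}^{-1}B_{Sj}$, and $u_i=0$ elsewhere. Then $(Bu)_S=0$. Put $\pi=(Bu)_j$. Move $d$ in the direction $u$ until $|d|_1=\rho$ or $(c+Bd)_j=0$, whichever happens first. This segment satisfies (a).

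If now $|d|_1=\rho$, stop. Otherwise $\pi>0$, and the principal submatrix on $S\cup\{j\}$ has the inverse

$$\begin{pmatrix}B_{SS}^{-1}&0\\0&0\end{pmatrix}+\frac1\pi\begin{pmatrix}u_S\\1\end{pmatrix}\begin{pmatrix}-B_{jS}B_{SS}^{-1}&1\end{pmatrix}\ \ge 0 .$$

Add $j$ to $S$ and repeat. There are at most $n$ moves, each costing $O(n^2)$ operations. ∎

For the rest of this section, $f$ is a Z-function, $r$ is an affine radius for $(\eta,D)$, and $z,z'\ge 0$ have sum norm at most $D$. Put

$$\alpha=\eta/r,\qquad \Delta(z,v)=\frac{F(z+rv)-F(z)}{r}.$$

**Lemma 2.5.**

(a) *$\|\Delta(z,v)-A(z)v\|\le\alpha$ for $0\le v\le e$.*

(b) *Every off-diagonal entry of $A(z)$ is at most $\alpha$.*

(c) *If $z\le z'\le z+re$, every row of $A(z')-A(z)$ has sum norm at most $6\alpha$.*

**Proof.** Part (a) is (4) with $d=rv$. Part (b) follows because $\Delta_i(z,e^j)\le0$ for $i\ne j$.

For (c), let $0\le v\le e$. Apply (4) at $z$ with $d=z'-z$ and with $d=z'+rv-z$, and subtract. This gives $\|\Delta(z',v)-A(z)v\|\le2\alpha$. By (a) at $z'$,

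$$\|(A(z')-A(z))v\|\le3\alpha .$$

For a given row, take $v$ to be first the indicator vector of its positive entries and then that of its negative entries. ∎

Thus, although $A(z)$ may be dense, the change in each row has few large entries. They can be estimated by the following *trial of size $k$*. Assign the indices $1,\dots,n$ independently and uniformly to $24k$ groups. For each group, with indicator vector $v$, compute $\Delta(z',v)-\Delta(z,v)$. Use this vector as the estimate of column $j$ of $A(z')-A(z)$, for every $j$ in the group. If $F(z)$ and $F(z')$ are known, a trial costs at most $48k$ evaluations.

**Lemma 2.6.** *Suppose that every row of $E=A(z')-A(z)$ has sum norm at most $6k\alpha$. Let $\hat E$ be the entrywise median of $g$ independent trials of size $k$, where $g$ is odd. With probability at least $1-n^2\exp(-g/8)$, we have $|\hat E_{ij}-E_{ij}|\le3\alpha$ for all $i,j$.*

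**Proof.** By Lemma 2.5(a), the error of one trial in position $(i,j)$ is at most $2\alpha+\sum|E_{il}|$, where the sum is over the indices $l\ne j$ in the group of $j$. The sum has expectation at most $6k\alpha/(24k)=\alpha/4$. By Markov's inequality, the error exceeds $3\alpha$ with probability at most $1/4$.

The median has error above $3\alpha$ only if more than half of the trials do. By Hoeffding's inequality this has probability at most $\exp(-g/8)$. Sum over the $n^2$ positions. ∎

## 3. The algorithm and the main results

Let $f$ be a continuous Z-function and let $q\in\mathbf R^n$. The data are $\varepsilon>0$, a search bound $D>0$, a failure probability $0<\delta<1$, and an affine radius $r$ for $(\varepsilon/7,D)$. Put

$$\eta=\varepsilon/7,\qquad \ell=\lceil\log_2n\rceil,\qquad \lambda=3\ell+1,\qquad \rho=r/\lambda .$$

For $t\ge1$, let $g_t$ be the least odd integer not below $8\ln(2n^2t^2/\delta)$.

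**Algorithm**

*Step 0.* Set $t=0$ and $x=0$.

*Step 1.* If $|x|_1>D$, stop and report that no feasible $y$ has $|y|_1\le D$. Otherwise set $z^t=x$ and evaluate $F(z^t)$.

*Step 2.* If $2^\ell$ divides $t$, let $B_t$ be the matrix with columns $\Delta(z^t,e^j)$. Otherwise let $k$ be the largest power of $2$ dividing $t$. Compute the entrywise median $\hat E$ of $g_t$ new trials of size $k$ for $z=z^{t-k}$ and $z'=z^t$, and set $B_t=B_{t-k}+\hat E$. In both cases, replace the positive off-diagonal entries of $B_t$ by zeros.

*Step 3.* Do the following $\lambda$ times. Apply Lemma 2.4 to $B_t$, $c=F(x)+4\eta e$ and $\rho$, and replace $x$ by $x+d$. If $|d|_1<\rho$, stop and report $x$ as an $\varepsilon$-least solution.

*Step 4.* Increase $t$ by one and go to Step 1.

We call one pass through Steps 2 and 3 a *stage*. Whatever the random choices are, the points $z^t$ that occur satisfy

$$z^t\le z^{t+1}\le z^t+re,\qquad |z^t|_1=tr\le D. \tag{6}$$

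In particular, the algorithm always stops after at most $\lfloor D/r\rfloor+1$ stages. Its validity rests on the next lemma.

**Lemma 3.1.** *With probability at least $1-\delta$, every value taken by $x$ is a minorant, and a stop in Step 3 occurs only with $F(x)\ge-\varepsilon e$.*

**Proof.** Consider a stage $t$ in which trials are made, and condition on all earlier random choices. The points $z^{t-k}$ and $z^t$ are then fixed. By (6) and $k$ applications of Lemma 2.5(c), they satisfy the hypothesis of Lemma 2.6. The conclusion of that lemma thus fails with probability at most $n^2\exp(-g_t/8)\le\delta/(2t^2)$. These numbers add up to less than $\delta$. Assume from now on that no failure occurs.

Let $s(t)\le\ell$ be the number of ones in the binary expansion of $t \bmod 2^\ell$. We claim that

$$|(B_t-A(z^t))_{ij}|\le(1+3s(t))\alpha\le\lambda\alpha\qquad\text{for all }i,j. \tag{7}$$

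Consider first $B_t$ before its entries are replaced by zeros. If $2^\ell$ divides $t$, the claim is Lemma 2.5(a). Otherwise it follows by induction from Lemma 2.6, since $s(t-k)=s(t)-1$.

Suppose next that an off-diagonal entry $b>0$ is replaced by zero, and let $a$ be the corresponding entry of $A(z^t)$. If $a<0$, the error decreases. If $a\ge0$, the new error is at most $\alpha$ by Lemma 2.5(b). This proves (7).

Now consider one application of Lemma 2.4 in stage $t$, starting from $x$, and let $w$ be a point of the resulting path. Both $x$ and $x+w$ lie between $z^t$ and $z^t+re$, and $|w|_1\le\rho$. Using (4) twice, and then (7), we obtain

$$\|F(x+w)-F(x)-B_tw\|\le2\eta+\lambda\alpha\rho=3\eta .$$

Since $c=F(x)+4\eta e$, this means that

$$c+B_tw-7\eta e\ \le\ F(x+w)\ \le\ c+B_tw-\eta e. \tag{8}$$

By Lemma 2.4(a) and the right inequality in (8), every segment of the path translated by $x$ is safe. The algorithm starts at the minorant $0$, so Lemma 2.3 shows that all its iterates are minorants. If $|d|_1<\rho$, then $c+B_td\ge0$, and the left inequality in (8) gives $F(x+d)\ge-\varepsilon e$. ∎

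We can now state the main result. Let

$$D^*=\min\bigl(D,\ \inf\{|y|_1: y\text{ feasible}\}\bigr),$$

where the infimum of the empty set is $+\infty$. The algorithm does not need to know $D^*$.

**Theorem 3.2.** *Let $f:\mathbf R_+^n\to\mathbf R^n$ be a continuous Z-function, let $q\in\mathbf R^n$, and let $r$ be an affine radius of $f$ for $(\varepsilon/7,D)$. Put $T=\lfloor D^*/r\rfloor$. With probability at least $1-\delta$, the algorithm either returns an $\varepsilon$-least solution or correctly reports that no feasible $y$ has $|y|_1\le D$, and it does so with*

$$O\!\left(n+T\,\log(2n)\,\log\frac{2n(T+1)}{\delta}\right) \tag{9}$$

*evaluations of $f$ and $O\bigl((T+1)n^3\log(2n(T+1)/\delta)\bigr)$ other operations. The implied constants are absolute.*

**Proof.** Assume the event of Lemma 3.1. A report in Step 3 is then correct. So is a report in Step 1, since every feasible $y$ satisfies $y\ge x$. As $z^t$ is a minorant, (6) gives $tr\le D^*$. Hence only stages $t\le T$ occur.

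Steps 1 and 3 together use at most $\lambda$ evaluations per stage. The stages with $t$ divisible by $2^\ell$ use at most $n(1+T/2^\ell)\le n+T$ evaluations in Step 2.

In the other stages, $k$ is one of the $\ell$ numbers $1,2,4,\dots,2^{\ell-1}$. A given $k$ occurs at most $T/k$ times, and each occurrence costs at most $48kg_{T+1}$ evaluations. The total is therefore at most

$$n+T+\lambda(T+1)+48\,\ell\,T\,g_{T+1},$$

which is (9).

Finally, each stage takes $O(\lambda n^3)$ operations in Step 3. It takes $O(g_{T+1}n^2)$ operations in Step 2, because $k<n$. ∎

Forming a new difference Jacobian at every stage would cost $n(T+1)$ evaluations. Theorem 3.2 replaces the factor $n$ multiplying $T$ by two logarithms. Taking $D=nR$ and using (5), we obtain the following.

**Corollary 3.3.** *Let $f\in\mathcal C(p,M)$ be a Z-function, where $0<p\le2$ and $M$ are known. Put $H=1+R(M/\varepsilon)^{1/p}$. With probability at least $1-\delta$, the algorithm returns an $\varepsilon$-least solution, or correctly reports that $[0,R]^n$ contains no feasible solution, after*

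$$O_p\bigl(nH\log(2n)\log(2nH/\delta)\bigr)$$

*evaluations of $f$.*

The exact existence and minimality statements of [17] follow by one passage to the limit.

**Corollary 3.4.** *Let $f$ be a continuous Z-function. Run the algorithm with data $\varepsilon_m\to0$, $D_m\to\infty$ and $\delta_m$, where $\sum\delta_m<\infty$, and with corresponding affine radii. Let $x^m$ be the final point of the $m$th run. Almost surely, the following holds. If (1) is feasible, then $x^m$ converges to a least feasible solution, which is complementary. If (1) is infeasible, then $|x^m|_1\to\infty$.*

**Proof.** By the Borel–Cantelli lemma, almost surely the event of Lemma 3.1 occurs in all but finitely many runs. Since $D_m\to\infty$, any bounded subsequence eventually consists of $\varepsilon_m$-least solutions. By continuity, every cluster point is then a $0$-least solution, and there is at most one such point.

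If a feasible $y$ exists, then $0\le x^m\le y$ for large $m$, so the sequence converges. If none exists, the sequence has no cluster point. ∎

Randomness can be avoided at the price of a factor $\sqrt n$, by reusing an old Jacobian in the manner of [8]. Let $m=\lceil\sqrt n\rceil$. When $m$ divides $t$, compute $B_t$ column by column and remove its positive off-diagonal entries. Otherwise put $B_t=B_{t-1}$. By Lemma 2.5, the entrywise error is at most $(1+6(m-1))\alpha\le 6m\alpha$. With $\lambda=6m$ and $\rho=r/\lambda$, inequality (8) holds as before. This version is always correct, and it uses at most

$$n(1+T/m)+6m(T+1)=O(n+\sqrt n\,T)$$

evaluations.

Smoothness of higher order lowers the exponent of $1/\varepsilon$ further. The next theorem counts evaluations only.

**Theorem 3.5.** *Let $f\in\mathcal C(p,M)$ be a Z-function, where $p>1$ and $M$ are known, and let $\kappa=\lceil p\rceil-1$. A deterministic algorithm returns an $\varepsilon$-least solution, or correctly reports that no feasible $y$ has $|y|_1\le D$, after*

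$$O_p\bigl(n^\kappa(1+D^*(M/\varepsilon)^{1/p})\bigr)$$

*evaluations. The factor $n^\kappa$ can be omitted if an evaluation also returns the derivatives of order up to $\kappa$.*

**Proof.** In this proof put

$$\eta=\varepsilon/4,\qquad \Lambda=\binom{2\kappa-1}{\kappa},\qquad \rho=\Bigl(\frac{\eta}{(1+\Lambda)M}\Bigr)^{1/p},$$

and let $\Sigma=\{d\ge0:|d|_1\le\rho\}$. Given a minorant $x$, we first construct a polynomial mapping $P$ such that

$$\|F(x+d)-P(d)\|\le\eta\qquad\text{on }\Sigma. \tag{10}$$

If derivatives are available, take the Taylor polynomial. Otherwise interpolate, with degree $\kappa$, at the $\binom{n+\kappa}{\kappa}$ points $d=\rho\beta/\kappa$, where $\beta\ge0$ is an integer vector with $|\beta|_1\le\kappa$.

We recall the bound of Bos [1] for this interpolation. Let $\tau_0,\dots,\tau_n$ be the barycentric coordinates on $\Sigma$, and put $\beta_0=\kappa-|\beta|_1$. The Lagrange polynomials are $\prod_{j=0}^n\binom{\kappa\tau_j}{\beta_j}$. For $s\ge0$ we have $|\binom sb|\le s(s+1)\cdots(s+b-1)/b!$. Hence the sum of their absolute values is at most the coefficient of $\zeta^\kappa$ in

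$$\prod_{j=0}^n(1-\zeta)^{-\kappa\tau_j}=(1-\zeta)^{-\kappa},$$

which is $\Lambda$. Interpolation reproduces the Taylor polynomial, so its error is at most $(1+\Lambda)M\rho^p=\eta$. This gives (10).

From the coefficients of $P$, choose $h$ with $\rho/h$ an integer, so small that $P$ changes by at most $\eta$ between points of $\Sigma$ at distance at most $h$. Start from $d=0$. While $|d|_1<\rho$ and $P_i(d)<-3\eta$ for some $i$, increase that $d_i$ by $h$. Along such a move $F_i(x+\cdot)<-\eta$, so the move is safe. No evaluation of $f$ is needed for these moves.

At the end $x+d$ is a minorant, by Lemma 2.3. If $|d|_1<\rho$, then $F(x+d)\ge-4\eta e$, and we return $x+d$. Otherwise we repeat the construction from $x+d$, unless its sum norm exceeds $D$, in which case we make the second report. Starting from $0$, at most $1+D^*/\rho$ polynomials are constructed. ∎

We turn to lower bounds. The proof hides a bump, as is customary in such arguments [15], along a path of $n$ edges of a cube. It is a continuous counterpart of the grid argument in [11].

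**Theorem 3.6.** *Let $q=0$ and $R,\varepsilon>0$. Suppose that a randomized algorithm makes at most $Q$ evaluations, each of which may also return all derivatives that exist at the point. Suppose that it returns an $\varepsilon$-least solution with probability at least $2/3$ for every $f$ in a class $\mathcal F$ that has a feasible solution in $[0,R]^n$.*

(a) *Let $\mathcal F$ consist of the continuous Z-functions having $r$ as an affine radius for $(\varepsilon/7,D)$, for every $D$. If $R/r\ge C$, then*
$$Q\ge c\,nR/r.$$

(b) *Let $\mathcal F$ consist of the infinitely differentiable Z-functions in $\mathcal C(p,M)$, where $p>0$. If $R(M/\varepsilon)^{1/p}\ge C_p\ln(3n)$, then*
$$Q\ge c_p\,\frac{nR(M/\varepsilon)^{1/p}}{\ln(3n)} .$$

*Here $c,C>0$ are absolute constants, and $c_p,C_p>0$ depend only on $p$.*

**Proof.** Fix a nondecreasing $C^\infty$ function $\theta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $b(s)=\theta(s+1)-\theta(s)$. Then $0\le b\le1$, $b(0)=1$, and $b(s)=0$ for $|s|\ge1$.

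Let $J\ge3$ be an integer and let $N=3J$. For $i\ge2$, put $\mu_i(x)=\min_{j<i}x_j$. Let $u_i$ be a nondecreasing function of $x_1,\dots,x_{i-1}$, to be chosen below, with

$$\mu_i-1\le u_i\le\mu_i .$$

Define $G_1=1$, $G_i=\theta(u_i-N)$ for $i\ge2$, and

$$\Phi_i(x)=\theta(x_i-N-2)-G_i(x).$$

For $1\le k\le n$ and $a\in\{1,4,\dots,N-2\}$, let $\Phi^{k,a}$ agree with $\Phi$ except in component $k$, where

$$\Phi^{k,a}_k(x)=\theta(x_k-N-2)-\bigl(1-b(x_k-a)\bigr)G_k(x).$$

These are all Z-functions. Moreover $\Phi^{k,a}=\Phi$ outside the closed set

$$U_{k,a}=\{x:\ x_j\ge N\text{ for }j<k,\quad |x_k-a|\le1\}.$$

The $nJ$ sets $U_{k,a}$ are pairwise disjoint, because the values of $a$ are spaced by $3$ and satisfy $a+1<N$.

We claim that every $\frac12$-least solution $x$ for $\Phi^{k,a}$ lies in $U_{k,a}$. Consider

$$y=(N+3,\dots,N+3,\ a,\ 0,\dots,0),$$

with $a$ in position $k$. Component $i$ of $\Phi^{k,a}(y)$ equals $1-G_i(y)\ge0$ if $i<k$. It vanishes if $i=k$, since $b(0)=1$. It also vanishes if $i>k$, since then $u_i(y)\le a<N$. Thus $y$ is feasible, and so $x_k\le a$.

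If $x\notin U_{k,a}$, then $\Phi(x)\ge-\frac12e$. This implies $x_i>N+2$ for all $i$, by induction. Indeed, if that inequality holds for all indices below $i$, then $G_i(x)=1$, and hence $\theta(x_i-N-2)\ge\frac12$. This contradicts $x_k\le a$, and the claim is proved.

Put $h=R/(N+3)$ and $f^{k,a}(x)=2\varepsilon\,\Phi^{k,a}(x/h)$. Each of these functions has the feasible solution $hy\in[0,R]^n$. Suppose that they all belong to $\mathcal F$.

Fix the random choices of the algorithm, and run it on $2\varepsilon\Phi(x/h)$, allowing at most $Q$ evaluations. The evaluation points and the output, if there is one, meet at most $Q+1$ of the sets $hU_{k,a}$. For every other pair $(k,a)$, the run on $f^{k,a}$ is identical, and by the claim it does not succeed. Averaging over the pairs and the random choices gives $Q+1\ge\frac23nJ$. Hence $Q\ge nJ/3$.

Suppose now that the functions $f^{k,a}$ belong to $\mathcal F$ whenever $h\ge h_0$, and that $R\ge12h_0$. Take $J=\lfloor R/(3h_0)\rfloor-1$. Then $J\ge3$, $h\ge h_0$ and $J\ge R/(6h_0)$, so that

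$$Q\ge\frac{nR}{18h_0}. \tag{11}$$

It remains to choose $u_i$ and $h_0$.

For (a), take $u_i=\mu_i$. Each $\Phi^{k,a}$ is then Lipschitz in the maximum norm with an absolute constant $L_0$. Hence $f^{k,a}$ varies by at most $4\varepsilon L_0r/h$ on a cube of side $2r$. If $h\ge h_0=28L_0r$, then (4) holds with $A(z)=0$ and $\eta=\varepsilon/7$. Now (11) gives (a).

For (b), put $\sigma=\ln(3n)\ge 1$ and take

$$u_i(x)=-\frac1\sigma\ln\sum_{j<i}\exp(-\sigma x_j).$$

This function is smooth and nondecreasing, and it lies between $\mu_i-1$ and $\mu_i$. For $m\ge1$, the $m$th derivative of $\tau\mapsto u_i(x+\tau d)$ is $(-\sigma)^{m-1}$ times the $m$th cumulant of a random variable taking values among the $d_j$. It is therefore $O_m(\sigma^{m-1}\|d\|^m)$. By the chain and product rules, the $m$th derivative of each component of $\Phi^{k,a}(x+\tau d)$ is $O_m((\sigma\|d\|)^m)$, for every $m\ge0$.

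If $\sigma\|d\|\le1$, Taylor's theorem bounds the remainder after degree $\kappa$ by $O_p((\sigma\|d\|)^{\kappa+1})$. If $\sigma\|d\|\ge1$, estimating each term separately bounds it by $O_p((\sigma\|d\|)^{\kappa})$. As $\kappa<p\le\kappa+1$, in both cases it is at most $K_p(\sigma\|d\|)^p$, where $K_p$ depends only on $p$. Thus $f^{k,a}\in\mathcal C(p,M)$ whenever

$$h\ge h_0=\sigma(2K_p\varepsilon/M)^{1/p},$$

and (11) gives (b). ∎

Letting $r\to0$ in (a) shows that no bound on the work can hold uniformly over all continuous Z-functions. Some quantitative information, such as an affine radius, is indispensable for such a bound.

The following example shows that the improved rates cannot be obtained by a sharper analysis of the Jacobi process.

**Example 3.7.** Let $a=2\varepsilon$, $q=(-a,-a)$, and

$$f(x)=\bigl((1+a)x_1-x_2,\ (1+a)x_2-x_1\bigr).$$

The least solution is $(1,1)$, and $f\in\mathcal C(p,M)$ for all $p>1$ and $M>0$. In the first cycle of Tamir's algorithm, the $j$th Jacobi iterate is $(1-(1+a)^{-j})e$. At this point $F=-a(1+a)^{-j}e$. An $\varepsilon$-least solution is therefore reached only after at least $(\ln2)/(2\varepsilon)$ sweeps.

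Every $r$ is an affine radius of $f$. With $D=2$ and $r=3$, the present algorithm stops in its first stage, after at most six evaluations.

Two gaps remain. For deterministic algorithms we do not know whether the extra factor $\sqrt n$ is needed. For $p>2$ and function values alone, Theorems 3.5 and 3.6 determine the exponent of $\varepsilon$ but not the exponent of $n$.

## 4. Applications

In the nonlinear Leontief model of [17], $f(x)$ is the net output of $n$ industries at gross production $x$, and a plan is feasible if $f(x)$ covers a demand vector $b$. An $\varepsilon$-least solution for $q=-b$ falls short of each demand by at most $\varepsilon$. It leaves no surplus in any operating industry, and it asks no industry to produce more than it would in any feasible plan. For every nondecreasing cost function, its cost is thus at most that of each feasible plan.

Suppose that $f\in\mathcal C(2,M)$ is a Z-function and that the least plan $x^*$ has $|x^*|_1\le D$. By Theorem 3.2, with high probability an approximate plan of this kind is found with

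$$\tilde O\bigl(n+|x^*|_1\sqrt{M/\varepsilon}\bigr)$$

evaluations of the technology. Increasing and decreasing returns may both be present. For a given total output $|x^*|_1$, the bound is unaffected by how close the marginal input coefficients are to making the economy unproductive. Example 3.7 shows that this is a situation in which the Jacobi process becomes slow.

The results apply in the same way to least fixed points of order-preserving mappings.

**Corollary 4.1.** *Let $\varphi:\mathbf R^n_+\to\mathbf R^n_+$ be order-preserving and belong to $\mathcal C(p,M)$, where $1<p\le2$ and $M$ are known. Suppose that $\varphi$ has a fixed point in $[0,R]^n$. With probability at least $1-\delta$, and with the number of evaluations given in Corollary 3.3, one finds a point $x$ that lies below every fixed point of $\varphi$ and satisfies*

$$x\le\varphi(x)\le x+\varepsilon e .$$

**Proof.** The mapping $f(x)=x-\varphi(x)$ is a Z-function in $\mathcal C(p,M)$, and every fixed point of $\varphi$ is feasible for $q=0$. Corollary 3.3 therefore yields an $\varepsilon$-least solution $x$. It lies below every fixed point and satisfies $\varphi(x)\le x+\varepsilon e$. The inequality $x_i\le\varphi_i(x)$ holds by Definition 2.1 if $x_i>0$, and by the nonnegativity of $\varphi$ if $x_i=0$. ∎
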